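\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{An exactly solvable Brownian-motion model for the S-matrix of a chaotic cavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct and solve the counterpart of Dyson's Brownian motion, and of the Sutherland Hamiltonian, for an open chaotic cavity described by a circular ensemble. The diffusing object is the S-matrix as a function of energy. For one channel, any number of levels and every Dyson index $\beta>0$, we obtain closed equations of motion for the S-matrix and for its poles, and a complete orthogonal basis of eigenfunctions with their eigenvalues and norms. The solution rests on a duality with the spin-$\frac12$ Sutherland model at index $4/\beta$. For $\beta=1,2$ we also find the spectrum for any number of channels. In both cases we compute a generating function of parametric correlations exactly and, for rational $\beta$, its limit of infinitely many levels. The supersymmetric formulas of Verbaarschot, Weidenm\"uller and Zirnbauer and of Mac\^edo appear as special cases.
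\end{abstract}
\maketitle

The S-matrix of a chaotic cavity fluctuates when the energy, the shape of the boundary or an applied field is varied. Such fluctuations are measured in microwave resonators, quantum dots and compound nuclei. Random matrix theory describes them in terms of the symmetry index $\beta$ and the transmission coefficients of the channels \cite{review}.

For a closed cavity the response to a perturbation of strength $U$ has a dynamical description. The levels perform Dyson's Brownian motion \cite{dyson} for a time proportional to $U^2$, and the generator of this motion is the Sutherland Hamiltonian \cite{suth,sla}. That Hamiltonian is solvable for every $\beta>0$. Its eigenfunctions are the Jack polynomials, and the integration variables of the supersymmetric $\sigma$-model are the momenta of its particles and holes \cite{ha}.

For an open cavity, Mac\^edo \cite{macedo} used the supersymmetry method of Ref.~\cite{vwz} to compute the parametric autocorrelator of S-matrix elements in the limit of many weak channels. He suggested that the relations found for closed systems should persist, and asked for a Brownian-motion model, or a quantum Hamiltonian, whose solution gives the parametric statistics of the S-matrix.

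The first answers let the matrix $S$ at one fixed energy diffuse \cite{rau}. They do not reproduce the parametric correlations of the microscopic theory. A later model for the transmission eigenvalues has the correct semiclassical limit but is phenomenological \cite{macedo2}. In probability theory, the joint motion of eigenvalues and eigenvectors is well known \cite{flow}, as is the closely related motion of the spectra of two consecutive minors for $\beta=1,2,4$ \cite{anvm}. To our knowledge its generator has not been diagonalized for general $\beta$, where no symmetric space is available.

In the present work we let the whole function $E\mapsto S(E)$ diffuse. Our main result is the complete solution of this model for one channel and every $\beta>0$. Opening the channel creates no new relaxation rate. Instead, the Sutherland level labeled by $\lambda$ splits into degenerate states labeled by the sequences $\mu$ that interlace $\lambda$. The eigenfunctions are orthogonal polynomials in the resonance positions and the overall phase of $S$, and they refine the Jack polynomials. The key observation is that the numerator and denominator of $S(E)$ behave as the two components of a spin $\frac12$ carried by a particle at position $E$.

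For several channels we treat only $\beta=1,2$, where classical harmonic analysis applies. We use circular ensembles throughout. We do not prove their equivalence with Gaussian Hamiltonians, but we check that our limiting formulas coincide with those derived for the latter. As in the closed case, the identification of time with $U^2$ refers to the comparison of two values of the parameter.

The model is set up as follows. The closed cavity is described by an $N\times N$ unitary matrix $\cU$, symmetric if $\beta=1$, with eigenvalues $x_j=e^{i\theta_j}$. Let $\psi_j$ consist of the first $M$ components of the $j$th normalized eigenvector, and put $w_j=\psi_j\psi_j^\dagger$. With $M$ ideal channels the S-matrix \cite{fs} is given by
\begin{equation}
\big(1-S(z)\big)^{-1}=\sum_{j=1}^N\frac{w_j}{1-zx_j},\qquad z=e^{2\pi iE/N},
\label{S}
\end{equation}
where $E$ is measured in mean level spacings. In block form $S=z\,\cU_{11}+z^2\cU_{12}(1-z\,\cU_{22})^{-1}\cU_{21}$. Contacts with transmission coefficients $T={\rm diag}(T_c)$, $0<T_c\le1$, replace $S$ by
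\begin{equation}
S^{(T)}=-\rho+\sqrt T\,S(1-\rho S)^{-1}\sqrt T,\qquad \rho=\sqrt{1-T}.
\label{ST}
\end{equation}
A uniform width $\Gamma$, such as many weak channels produce, is included by taking ${\rm Im}\,E=\Gamma/2$.

For $\beta=1,2$ we let $\cU$ perform stationary Brownian motion, generated by the Laplacian of the metric $\Tr d\cU\,d\cU^\dagger$. For $M=1$ the $w_j$ are nonnegative numbers with sum one. In polar coordinates the Laplacian acts on functions of $(\theta,w)$ as
\begin{equation}
L=\sum_j\partial_{\theta_j}^2+\kappa\sum_{j\ne k}\cot\frac{\theta_{jk}}2\,\partial_{\theta_j}
-\sum_{j<k}\frac{\mathcal J_{jk}}{2\sin^2(\theta_{jk}/2)},
\label{L}
\end{equation}
where $\kappa=\beta/2$, $\theta_{jk}=\theta_j-\theta_k$ and
$$
-\mathcal J_{jk}=w_jw_k(\partial_{w_j}-\partial_{w_k})^2+\kappa(w_k-w_j)(\partial_{w_j}-\partial_{w_k}).
$$
We take Eq.~(\ref{L}) as the definition of the one-channel model for every $\beta>0$. Its equilibrium law is
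$$
d\sigma_N\propto\prod_{j<k}|x_j-x_k|^{2\kappa}\prod_jw_j^{\kappa-1}\,d\theta\,dw ,
$$
and we write $\langle\cdot\rangle$ for the equilibrium average and $\|\cdot\|$ for the $L^2$ norm. Conjugation by $\prod|x_j-x_k|^\kappa$ turns $-L$, up to a constant, into the quantum Hamiltonian
$$
-\sum_j\partial_{\theta_j}^2+\sum_{j<k}\frac{\kappa(\kappa-1)+\mathcal J_{jk}}{2\sin^2(\theta_{jk}/2)} .
$$
On functions that do not depend on $w$ this is Sutherland's Hamiltonian. We define the covariance form $\cQ$ by $L(FF')=F\,LF'+F'LF+2\cQ(F,F')$.

For one channel $S=B/A$, where
\begin{align}
A(z)&=\sum_jw_j\prod_{k\ne j}(1-zx_k)=\sum_{k=0}^{N-1}A_kz^k=\prod_{k=1}^{N-1}(1-r_kz),\nonumber\\
B(z)&=\sum_jw_jzx_j\prod_{k\ne j}(1-zx_k)=\sum_{k=1}^{N}B_kz^k=B_N\,z\prod_{k=1}^{N-1}(z-\bar r_k).
\label{AB}
\end{align}
Here $A_0=1$, $B_N=(-1)^{N-1}x_1\cdots x_N$ and $B_{N-k}=B_N\bar A_k$. The resonances $r_k$ lie in the unit disc. Let $\Omega$ be the compact set of all such pairs $(A,B)$. Outside a null set, $S$ determines $(A,B)$, and also $(\theta,w)$ up to relabeling. The algebra
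$$
\cA=\mathbb C[A_1,\dots,A_{N-1},B_1,\dots,B_{N-1},B_N^{\pm1}]
$$
is closed under conjugation and separates points, so it is dense in $C(\Omega)$. Every choice of $r_k$ in the open disc and of $B_N$ on the circle occurs, since $B/A$ is then a Blaschke product and Eq.~(\ref{S}) is a partial fraction expansion. Hence the monomials of $\cA$ are linearly independent.

We need two standard families of polynomials. A signature is a weakly decreasing sequence $\lambda\in\mathbb Z^N$, and $|\lambda|=\sum\lambda_j$. We write $\nu\le\lambda$ for the dominance order, which includes $|\nu|=|\lambda|$. For $\mu\in\mathbb Z^{N-1}$ we write $\mu\prec\lambda$ if $\lambda_k\ge\mu_k\ge\lambda_{k+1}$ for all $k$. The Jack polynomial $P_\lambda(x)$ with parameter $1/\kappa$ is the monomial symmetric function of $\lambda$ plus lower terms \cite{mac}. These polynomials are mutually orthogonal under $\sigma_N$, and
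\begin{equation}
LP_\lambda=-\epsilon_\lambda P_\lambda,\qquad
\epsilon_\lambda=\sum_j\lambda_j^2+\kappa\sum_j(N+1-2j)\lambda_j .
\label{eps}
\end{equation}
The energy $\epsilon_\lambda$ increases strictly in the dominance order. The branching rule is
\begin{equation}
P_\lambda(x_1,\dots,x_{N-1},v)=\sum_{\mu\prec\lambda}\psi_{\lambda\mu}\,v^{|\lambda|-|\mu|}P_\mu(x_1,\dots,x_{N-1}),
\label{branch}
\end{equation}
with explicit coefficients $\psi_{\lambda\mu}>0$. We put $\Lambda_{\lambda\mu}=\psi_{\lambda\mu}P_\mu(1^{N-1})/P_\lambda(1^N)$. Adding $1$ to all parts of $\lambda$ multiplies $P_\lambda$ by $x_1\cdots x_N$. If $\lambda$ is a partition, give its cell $(i,j)$ the content $c=j-1-\kappa(i-1)$, and let $a$ and $l$ be the arm and leg of the cell. Then \cite{mac,hss}
\begin{equation}
\|P_\lambda\|^2=\prod\frac{(a+\kappa l+1)(\kappa N+c)}{(a+\kappa l+\kappa)(\kappa N+c+1-\kappa)},\qquad
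\frac1n\sum_jx_j^n=\sum_{|\lambda|=n}c_\lambda P_\lambda,\quad
c_\lambda=\frac{\prod'c}{\prod(a+\kappa l+1)} .
\label{jack}
\end{equation}
The products run over cells, and the prime omits $(1,1)$.

The nonsymmetric Jack polynomials $J_\eta(z_1,\dots,z_d)$, $\eta\in\mathbb Z_{\ge0}^d$, are taken with the dual parameter $\kappa$. We use four of their properties \cite{nonsym}. Let $\eta^+$ be the decreasing rearrangement of $\eta$.

(J1) $J_\eta=z^\eta$ plus monomials $z^{\eta'}$ with $\eta'$ lower than $\eta$. This means that $\eta'^+<\eta^+$, or that $\eta'\neq\eta$ is a rearrangement of $\eta$ none of whose partial sums is larger.

(J2) The $J_\eta$ are orthogonal on the unit torus with weight $\prod_{i<j}|z_i-z_j|^{2/\kappa}$.

(J3) $J_{(\eta_2,\dots,\eta_d,\eta_1+1)}(z)=z_dJ_\eta(z_d,z_1,\dots,z_{d-1})$.

(J4) Let $D_i=z_i\partial_{z_i}$, let $s_{ij}$ exchange $z_i$ and $z_j$, and put
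$$
H_d=\sum_iD_i^2+\frac{d-1}\kappa\sum_iD_i+\frac2\kappa\sum_{i<j}K_{ij},\qquad
K_{ij}=\frac{z_iz_j}{z_i-z_j}\Big[\partial_{z_i}-\partial_{z_j}-\frac{1-s_{ij}}{z_i-z_j}\Big].
$$
Then $H_dJ_\eta=\sum_i\eta_i^+[\eta^+_i+(d+1-2i)/\kappa]\,J_\eta$.

The operator $H_d$ is the Sutherland Hamiltonian with exchange at index $4/\beta$, with its ground state factored out.

Our first result gives the equations of motion. We write $D=z\partial_z$.

\medskip\noindent{\bf Theorem 1.} {\it Let $M=1$ and $\beta>0$. The operator $L$ maps $\cA$ to itself and is essentially self-adjoint on it. It generates a diffusion on $\Omega$ that is reversible with respect to $\sigma_N$.

(i) If $F=F_1(z_1)\cdots F_d(z_d)$ and each $F_i$ is $A$ or $B$, then
\begin{equation}
LF=\kappa H_dF-(\kappa N+d)\sum_iD_iF .
\label{dual}
\end{equation}

(ii) The drift and covariance of the S-matrix are
\begin{equation}
LS=(\kappa-1)D^2S+\kappa(2D\log A-N)DS,\qquad
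\cQ\big(S(z),S(z')\big)=-zz'\Big(\frac{S(z)-S(z')}{z-z'}\Big)^2 .
\label{motion}
\end{equation}

(iii) The resonances form a Markov process by themselves. Where they are distinct and inside the disc, its generator is
\begin{equation}
2\sum_{j,k}O_{jk}\,\partial_{r_j}\partial_{\bar r_k}
-\sum_k\Big[(r_k\partial_{r_k})^2+\kappa\Big(1+\sum_{j\ne k}\frac{r_k+r_j}{r_k-r_j}\Big)r_k\partial_{r_k}+{\rm c.c.}\Big],
\label{res}
\end{equation}
with $O_{jk}^{-1}=(1-r_j\bar r_k)^2\,b'(r_j)\overline{b'(r_k)}$ and $b(r)=\prod_l(r-r_l)/(1-\bar r_lr)$.}
\medskip

Equations (\ref{motion}) are closed, because $A$ is fixed by the poles of $S$ and $\overline{S(z)}=1/S(1/\bar z)$. On the tensor product of the vectors $(A(z_i),B(z_i))$, exchanging two positions is the same as exchanging two spins. Equation (\ref{dual}) is therefore a duality with the spin-$\frac12$ Sutherland model \cite{spin}. It extends the familiar duality $\beta\leftrightarrow4/\beta$ for characteristic polynomials \cite{mac,des}. The $O_{jk}$ are the circular form of the eigenvector overlaps of Ref.~\cite{fm}; overlaps play the same role in the Ginibre dynamics \cite{bd}. The equilibrium law of the resonances was found in Ref.~\cite{kk}.

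The next theorem is the complete solution of the model.

\medskip\noindent{\bf Theorem 2.} {\it Let $M=1$, $N\ge2$ and $\beta>0$. The space $L^2(\Omega,\sigma_N)$ has an orthogonal basis $P_{\lambda\mu}\in\cA$, indexed by all pairs of signatures $\mu\prec\lambda$, such that
\begin{equation}
LP_{\lambda\mu}=-\epsilon_\lambda P_{\lambda\mu},\qquad
\sum_{\mu\prec\lambda}P_{\lambda\mu}=P_\lambda,\qquad
\|P_{\lambda\mu}\|^2=\Lambda_{\lambda\mu}\|P_\lambda\|^2 .
\label{main}
\end{equation}
Thus each Sutherland state is replaced by $\prod_{k<N}(\lambda_k-\lambda_{k+1}+1)$ states of the same energy. For $t>0$ the transition density with respect to $\sigma_N$ is the $L^2$-convergent series
$$
\sum_{\mu\prec\lambda}e^{-t\epsilon_\lambda}\,
\frac{P_{\lambda\mu}(S)\,\overline{P_{\lambda\mu}(S')}}{\Lambda_{\lambda\mu}\|P_\lambda\|^2}.
$$
Adding $1$ to all parts of $\lambda$ and $\mu$ multiplies $P_{\lambda\mu}$ by $x_1\cdots x_N$. If $\lambda$ is a nonempty partition, put $d=\lambda_1$ and $n=d-|\lambda|+|\mu|$. Let $\eta$ list in decreasing order the lengths of the $n$ columns of $\lambda$ that lie entirely in $\mu$, and then in decreasing order those of the other columns. Then $P_{\lambda\mu}$ is the multiple of
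\begin{equation}
\oint\prod_{i\le n}A(z_i)\prod_{i>n}B(z_i)\;\overline{J_\eta(z)}\,\prod_{i<j}|z_i-z_j|^{2/\kappa}\prod_{i=1}^d\frac{dz_i}{z_i}
\label{explicit}
\end{equation}
that takes the value $\Lambda_{\lambda\mu}P_\lambda(1^N)$ at $x=1^N$.}
\medskip

For several channels and $\beta=1,2$, the corresponding statement follows from classical representation theory. Let $n(\lambda,\mu)$ count the chains of $M$ interlacing steps from $\lambda\in\mathbb Z^N$ to $\mu\in\mathbb Z^{N-M}$.

\medskip\noindent{\bf Proposition.} {\it For $\beta=1,2$ and $M<N$, the function $S(\cdot\,;t)$ is a stationary Markov process. The eigenvalues of its generator are the $-\epsilon_\lambda$. The number of states labeled by $\lambda$ is $\sum_\mu n(2\lambda,2\mu)$ for $\beta=1$ and $\sum_\mu n(\lambda,\mu)^2$ for $\beta=2$.}
\medskip

We apply these results to parametric correlations. Let $G$ and $G'$ be $M\times M$ matrices of norm less than one, symmetric if $\beta=1$. For $|z|,|z'|\le1$ define
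$$
\mathcal C=\Big\langle\Tr\log\big(1-GS(z;0)\big)\;\overline{\Tr\log\big(1-G'S(z';t)\big)}\Big\rangle .
$$
By Eq.~(\ref{ST}), its mixed second derivatives at $G=G'=\rho$ give the correlators of all elements of $S^{(T)}$. We set $t=2\pi^2\hat U^2/N^2$. A level then moves by $\hat U$ spacings in root mean square when $\hat U$ is small, so $\hat U$ is the rescaled parameter of Ref.~\cite{macedo}. Let $\omega_\lambda(X)$ be $P_\lambda/P_\lambda(1^N)$ evaluated at the eigenvalues of $X\oplus1_{N-M}$, and put $m_\lambda=c_\lambda^2\|P_\lambda\|^2$.

\medskip\noindent{\bf Theorem 3.} {\it Suppose that $M=1$ and $\beta>0$, or that $M<N$ and $\beta=1,2$. Then
\begin{equation}
\mathcal C=\sum_\lambda m_\lambda\,(z\bar z')^{|\lambda|}e^{-t\epsilon_\lambda}\big[\omega_\lambda(GG'^\dagger)-\omega_\lambda(0)\big],
\label{finite}
\end{equation}
summed over nonempty partitions with at most $N$ rows.

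Suppose further that $\kappa=p/q$ in lowest terms. Fix $M$, $\hat U$, and $E,E'$ in the closed upper half-plane, with $\hat U\ne0$ or ${\rm Im}(E+E')>0$. Then
\begin{equation}
\lim_{N\to\infty}\mathcal C=\int dm\;e^{2\pi i(E-\bar E')g-\pi^2\beta\hat U^2f}\,\big[\det\omega(GG'^\dagger)-\omega(0)^M\big].
\label{limit}
\end{equation}
The integral is over $\xi_1>\dots>\xi_q>0$ and $1>y_1>\dots>y_p>0$, with
$$
g=\kappa\sum_i\xi_i+\sum_jy_j,\qquad f=\kappa\sum_i\xi_i(1+\xi_i)+\sum_jy_j(1-y_j),\qquad
\omega(v)=\frac{\prod_j[1-(1-v)y_j]}{\prod_i[1+(1-v)\xi_i]^\kappa},
$$
$$
dm=C_\kappa\frac{\prod_{i<i'}(\xi_i-\xi_{i'})^{2\kappa}\prod_{j<j'}(y_j-y_{j'})^{2/\kappa}}{\prod_{i,j}(\xi_i+y_j)^2}
\prod_i[\xi_i(1+\xi_i)]^{\kappa-1}d\xi_i\prod_j[y_j(1-y_j)]^{1/\kappa-1}dy_j,
$$
$$
C_\kappa=\kappa^{-pq}\prod_{\substack{0\le j<p,\ 0\le i<q\\(i,j)\ne(0,0)}}(j-\kappa i)^2\;
\prod_{i=1}^q\frac{\Gamma(\kappa)}{\Gamma(\kappa i)^2}\prod_{j=1}^p\frac{\Gamma(1/\kappa)}{\Gamma(j/\kappa)^2}.
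$$}

The measure $dm$ is the one that governs density correlations in the closed Sutherland model \cite{ha}. The channels enter only through the factors $\omega$.

\medskip\noindent{\it Proof of Theorem 1.} Put $Z=A-B=\prod_j(1-zx_j)$, $u_j=-zx_j/(1-zx_j)$ and $h=\sum_jw_ju_j$. Then $B=-Zh$, $Du_j=u_j(1-u_j)$, $\partial_{\theta_j}u_j=iDu_j$, $\partial_{\theta_j}\log Z=iu_j$ and $D\log Z=\sum_ju_j$. In this paragraph and the next, a prime means that $z$ is replaced by $z'$. With $\delta_j=(u_j-u_j')/(z-z')$, clearing denominators gives
$$
u_ju_j'=\frac{zu_j'-z'u_j}{z-z'},\qquad
Du_j\,D'u_j'=zz'\delta_j^2,\qquad
\frac{(u_j-u_k)(u_j'-u_k')}{4\sin^2(\theta_{jk}/2)}=-zz'\delta_j\delta_k,
$$
$$
i\cot\frac{\theta_{jk}}2\,Du_j+\frac{u_k-u_j}{2\sin^2(\theta_{jk}/2)}=(2u_k-1)Du_j .
$$
Summing over $j$ and $k$, we find
\begin{align}
Lh&=(\kappa-1)D^2h+\kappa(2D\log Z-N)Dh, &
\cQ(h,h')&=-zz'\Big(\frac{h-h'}{z-z'}\Big)^2,\nonumber\\
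\cQ(\log Z,h')&=-D'\,\frac{zh'-z'h}{z-z'}, &
\cQ(\log Z,\log Z')&=-\frac{zD'\log Z'-z'D\log Z}{z-z'} .
\label{h}
\end{align}
At $z'=z$ one has $\cQ(\log Z,h)=-\sum_jw_ju_jDu_j=(D^2h-Dh)/2$. The coefficients of $Z$ are, up to sign, the Jack polynomials of a single column. Equation (\ref{eps}) therefore gives $LZ=[\kappa D^2-(\kappa N+1)D]Z$.

Now apply the product rule to $Z$ and $Zh$. For $F_1,F_2\in\{Z,Zh\}$ the result is
\begin{equation}
LF_1=[\kappa D^2-(\kappa N+1)D]F_1,\qquad
\cQ\big(F_1(z_1),F_2(z_2)\big)=K_{12}\,F_1(z_1)F_2(z_2).
\label{two}
\end{equation}
In the second identity, the terms of Eq.~(\ref{h}) that contain derivatives of $h$ or $\log Z$ combine into the derivative part of $K_{12}$. The remaining terms are $zz'ZZ'/(z-z')^2$ times a factor. This factor is $0$ for the pair $(Z,Z')$ and $h-h'$ for $(Z,Z'h')$. For $(Zh,Z'h')$ it is $h(h-h')+h'(h'-h)-(h-h')^2=0$. In each case it agrees with the exchange part of $K_{12}$.

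Equations (\ref{two}) are linear in each $F_i$, so they hold for all constant linear combinations of $A$ and $B$. The product rule gives (i), and also $L\cA\subset\cA$. The pair $(A,B)$ obeys the same equations as $(Z,Zh)$. Hence the quotient $B/A$ obeys the equations (\ref{h}) for $h$, with $A$ in place of $Z$. This is (ii).

By Eq.~(\ref{two}), $L$ commutes with the rotations $B\to\zeta B$, $|\zeta|=1$. These also preserve $\sigma_N$, as recalled in the next proof. The invariant functions are the functions of $A$, so the resonances are Markov.

Equations (\ref{two}) express the drift and covariance of the coefficients of a single polynomial in terms of those coefficients, by the same formulas for $A$ as for $Z$. The formulas
$$
Lx_k=-x_k-\kappa x_k\sum_{j\ne k}\frac{x_k+x_j}{x_k-x_j},\qquad \cQ(x_j,x_k)=-\delta_{jk}x_k^2
$$
thus continue analytically from $(x_1,\dots,x_N)$ to $(r_1,\dots,r_{N-1},0)$. This gives the bracket in Eq.~(\ref{res}). At $z=1/r_j$ and $z'=\bar r_k$, Eq.~(\ref{two}) reduces to $\cQ(A(z),B(z'))=zz'B(z)A(z')/(z-z')^2$. Implicit differentiation of the two zeros gives
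$$
\cQ(r_j,\bar r_k)=\frac{r_j\bar r_k}{(1-r_j\bar r_k)^2\;\overline{\partial_zS(\bar r_j)}\;\partial_zS(\bar r_k)}=O_{jk}.
$$
The case of a vanishing $r_k$ follows by continuity.

Finally, let $F,F'\in\cA$. The derivative $(\partial_{w_j}-\partial_{w_k})F$ vanishes at $x_j=x_k$. Each term of $LF$ is therefore at worst of order $1/|\theta_{jk}|$ near a collision, which is integrable against $\sigma_N$. We may integrate by parts separately in $\theta$ and $w$. The boundary terms carry factors $|\theta_{jk}|^{2\kappa}$ or $(w_jw_k)^\kappa$ and vanish, so
$$
\langle\bar F\,LF'\rangle=-\langle\cQ(\bar F,F')\rangle .
$$
The proof of Theorem 2 uses only this symmetry and (i), and it shows that $\cA$ is spanned by eigenfunctions. Hence $L$ is essentially self-adjoint on $\cA$. Since $\cQ$ obeys the chain rule and $\cA$ is dense in $C(\Omega)$, the closure of $\langle\cQ\rangle$ is a regular, strongly local, conservative Dirichlet form. Such a form defines a reversible diffusion \cite{fot}. \eop

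\noindent{\it Proof of Theorem 2.} The monomials of $\cA$ are exactly
$$
\mathcal M_{\lambda\mu}=B_N^{\lambda_N}\prod_{k=1}^{N-1}A_k^{\mu_k-\lambda_{k+1}}B_k^{\lambda_k-\mu_k},\qquad\mu\prec\lambda .
$$
Let $\cA_{\le\lambda}$ be the finite-dimensional span of the $\mathcal M_{\nu\mu}$ with $\nu\le\lambda$, and define $\cA_{<\lambda}$ similarly. Let $\cE_\lambda$ be the orthogonal complement of $\cA_{<\lambda}$ in $\cA_{\le\lambda}$. These spaces together span $\cA$, and $\dim\cE_\lambda=\#\{\mu\prec\lambda\}$. Multiplication by $B_N$ is unitary and maps $\cE_\lambda$ onto $\cE_{\lambda+1^N}$.

Dominance is only a partial order, and different $\lambda$ can have equal energies. It is therefore not yet clear that the $\cE_\lambda$ are mutually orthogonal. We prove this by induction on $N$, together with the theorem. For $N=1$ it is trivial, because $\cE_\lambda=\mathbb Cx^\lambda$.

{\it Step 1: comparison with the closed system.} At fixed $w$, both $A_k$ and $B_k$ are combinations of square-free monomials of degree $k$ in $x$. The average over $w$ of an element of $\cA_{\le\lambda}$ is therefore a symmetric Laurent polynomial in the span of the $P_\nu$ with $\nu\le\lambda$. Consequently
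\begin{equation}
P_\nu\perp\cA_{\le\lambda}\qquad\text{unless }\nu\le\lambda .
\label{perp}
\end{equation}
The elementary symmetric polynomials of $x$ are $(-1)^k(A_k-B_k)$, with $A_N=0$. By the usual triangularity of their products, $P_\lambda\in\cA_{\le\lambda}$. With Eq.~(\ref{perp}) this gives $P_\lambda\in\cE_\lambda$.

{\it Step 2: eigenfunctions from the duality.} Let $F$ be a product as in Theorem 1(i), with the factors in any order, and expand
$$
F=\sum_\eta C_\eta J_\eta(z),\qquad C_\eta\in\cA .
$$
Let $\lambda(\eta)$ be the partition whose column lengths are the entries of $\eta$. The coefficient of $z^{\eta'}$ in $F$ is zero or a monomial $\mathcal M_{\lambda(\eta')\mu}$. By (J1), $C_\eta$ is the coefficient of $z^\eta$ plus a combination of coefficients of higher monomials. Transposition reverses dominance. Hence $C_\eta=0$ if an entry of $\eta$ exceeds $N$, and otherwise $C_\eta\in\cA_{\le\lambda(\eta)}$.

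For $\lambda=\lambda(\eta)$ we have $\sum_i(2i-1)\eta_i^+=\sum_j\lambda_j^2$ and $\sum_i\eta_i^2=\sum_j(2j-1)\lambda_j$. Equation (\ref{dual}) and (J4) then give
$$
LC_\eta=-\epsilon_{\lambda}C_\eta .
$$
Fix a partition $\lambda$ and $d\ge\lambda_1$, and consider the ordered products
$$
F^{(n)}=\prod_{i\le n}A(z_i)\prod_{i>n}B(z_i),\qquad0\le n\le d .
$$
Since $A_0=1$, every $\mathcal M_{\lambda\mu}$ is a coefficient of one of them. By the unitriangularity in (J1), their $C_\eta$ with $\lambda(\eta)=\lambda$ span $\cA_{\le\lambda}$ modulo $\cA_{<\lambda}$. Induction in the dominance order shows that $\cA_{<\lambda}$ is spanned by eigenfunctions of energy less than $\epsilon_\lambda$. As $L$ is symmetric, two conclusions follow:

(a) For a product $F$ in any order, $C_\eta\in\cE_{\lambda(\eta)}$.

(b) The $C_\eta$ of the ordered products with $\lambda(\eta)=\lambda$ span $\cE_\lambda$.

In particular $L=-\epsilon_\lambda$ on $\cE_\lambda$. This extends to all signatures, because $L(B_N^kC)=B_N^k(L-2k|\lambda|-k^2N)C$ when $C$ is homogeneous of degree $|\lambda|$ in $x$.

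{\it Step 3: the second quantum number.} Perform one step of the Schur algorithm:
$$
\alpha=B_1,\qquad \tilde S(z)=\frac{\alpha-S(z)/z}{1-\bar\alpha S(z)/z}.
$$
Killip and Nenciu \cite{kn} proved that under $\sigma_N$ the Schur, or Verblunsky, parameters $\alpha_0,\dots,\alpha_{N-1}$ of $S(z)/z$ are independent. For $k<N-1$, $\alpha_k$ has density proportional to $(1-|\alpha_k|^2)^{\kappa(N-k-1)-1}$ on the disc, and $\alpha_{N-1}$ is uniform on the circle. The rotation $B\to\zeta B$ multiplies them all by $\zeta$ and so preserves $\sigma_N$. It also follows that $\tilde S$ is independent of $\alpha=\alpha_0$ and has law $\sigma_{N-1}$. Marking the objects of the $(N-1)$-level model by a tilde, we have
\begin{equation}
A=\tilde A-\bar\alpha\tilde B,\qquad B=z(\alpha\tilde A-\tilde B).
\label{schur}
\end{equation}
By the induction hypothesis, the spaces $\cF_\mu=\mathbb C[\alpha,\bar\alpha]\otimes\tilde\cE_\mu$ are mutually orthogonal.

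Expand the polynomial $F^{(n)}/(z_{n+1}\cdots z_d)$ in cyclically permuted variables:
$$
\frac{F^{(n)}}{z_{n+1}\cdots z_d}=\sum_{\tilde\eta}\tilde C_{\tilde\eta}\,J_{\tilde\eta}(z_{n+1},\dots,z_d,z_1,\dots,z_n).
$$
By Eq.~(\ref{schur}), the left side is a combination of products of $\tilde A$'s and $\tilde B$'s, with coefficients in $\mathbb C[\alpha,\bar\alpha]$. Statement (a) for $N-1$ levels shows that each nonzero $\tilde C_{\tilde\eta}$ lies in $\cF_\mu$ with $\mu=\lambda(\tilde\eta)$. Now multiply back by $z_{n+1}\cdots z_d$ and apply (J3) $d-n$ times. We recover the expansion of $F^{(n)}$ itself, with
\begin{equation}
C_\eta=\tilde C_{\tilde\eta},\qquad\tilde\eta=(\eta_{n+1}-1,\dots,\eta_d-1,\eta_1,\dots,\eta_n).
\label{shift}
\end{equation}
Each vector of the spanning set in (b) thus lies in a single $\cF_\mu$. Therefore
\begin{equation}
\cE_\lambda=\bigoplus_\mu(\cE_\lambda\cap\cF_\mu).
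\label{split}
\end{equation}
Multiplication by powers of $B_N=-\tilde B_{N-1}$ extends this to all signatures.

{\it Step 4: the basis.} Define $P_{\lambda\mu}$ as the component of $P_\lambda$ in $\cE_\lambda\cap\cF_\mu$. The substitution $\alpha=\bar\alpha=1$ maps $\cF_\mu$ to $\tilde\cE_\mu$. By Eq.~(\ref{schur}) it sends $Z$ to $(1-z)\tilde Z$, and hence $P_\lambda(x)$ to $P_\lambda(\tilde x,1)$. Since $P_\mu(\tilde x)\in\tilde\cE_\mu$, the branching rule (\ref{branch}) gives
\begin{equation}
P_{\lambda\mu}\big|_{\alpha=1}=\psi_{\lambda\mu}P_\mu(\tilde x)\ne0\qquad\text{for }\mu\prec\lambda .
\label{restrict}
\end{equation}
We have found $\dim\cE_\lambda$ nonzero orthogonal vectors in $\cE_\lambda$, so they form a basis. The summands in Eq.~(\ref{split}) are one-dimensional for $\mu\prec\lambda$ and zero otherwise.

Functions with different $\mu$ are orthogonal. For equal $\mu$ this implies
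$$
\langle P_{\lambda\mu}\overline{P_{\nu\mu}}\rangle=\langle P_{\lambda\mu}\overline{P_\nu}\rangle=\langle P_\lambda\overline{P_{\nu\mu}}\rangle .
$$
By Eq.~(\ref{perp}) this vanishes unless both $\nu\le\lambda$ and $\lambda\le\nu$. The $\cE_\lambda$ are thus mutually orthogonal, which completes the induction. The basis is complete because $\cA$ is dense.

{\it Step 5: norms and the integral formula.} The average of $P_{\lambda\mu}$ over $w$ is a symmetric Laurent polynomial orthogonal to all $P_\nu$ with $\nu\ne\lambda$. It is therefore a multiple of $P_\lambda$. At $x=1^N$ we have $A=(1-z)^{N-1}$ and $B=zA$ for every $w$. The same pair results from $\alpha=1$ and $\tilde x=1^{N-1}$. By Eq.~(\ref{restrict}), the value of $P_{\lambda\mu}$ there is $\Lambda_{\lambda\mu}P_\lambda(1^N)$. The multiple is thus $\Lambda_{\lambda\mu}$, and
$$
\|P_{\lambda\mu}\|^2=\langle P_{\lambda\mu}\overline{P_\lambda}\rangle=\Lambda_{\lambda\mu}\|P_\lambda\|^2 .
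$$
The series for the transition density converges since $\epsilon_\lambda\ge\sum_j\lambda_j^2$ and the degeneracies grow polynomially.

By (J2), the integral (\ref{explicit}) is a nonzero multiple of the coefficient $C_\eta$ of $F^{(n)}$. For the stated $\eta$, Eq.~(\ref{shift}) puts $C_\eta$ in $\cE_\lambda\cap\cF_\mu$. The monomials $z^{\eta'}$ of $F^{(n)}$ with coefficient $\mathcal M_{\lambda\mu}$ are those obtained by permuting $\eta$ within its two blocks, and $\eta$ is the highest of them. Hence $\mathcal M_{\lambda\mu}$ has coefficient one in $C_\eta$, and $C_\eta\ne0$. \eop

\noindent{\it Proof of the Proposition.} Almost surely the spectrum of $\cU$ is simple and no $\psi_j$ vanishes. Equation (\ref{S}) then determines the eigenvalues, and the first $M$ rows of the eigenvector matrix up to signs or phases of its columns. So $S$ determines $\cU$ up to conjugation by $O(N-M)$ for $\beta=1$, or by $U(N-M)$ for $\beta=2$, and $S$ is invariant under this group. The Laplacian commutes with the group, which gives the Markov property.

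Let $V_\lambda$ be the irreducible representation of $U(N)$ with signature $\lambda$. The square-integrable functions of $\cU$ decompose as $\bigoplus V_{2\lambda}$ for $\beta=1$ and as $\bigoplus{\rm End}\,V_\lambda$ for $\beta=2$ \cite{helg}. The summand labeled by $\lambda$ contains $P_\lambda(x)$, so the Laplacian equals $-\epsilon_\lambda$ on it. On restriction to $U(N-M)$, $V_\lambda$ contains $V_\mu$ exactly $n(\lambda,\mu)$ times. The space $V_\mu$ has a vector fixed by $O(N-M)$ only if $\mu$ is even, and then exactly one up to scale. This fact and Schur's lemma give the two counts. \eop

\noindent{\it Proof of Theorem 3.} Let $P_\lambda^G$ denote $P_\lambda$ evaluated at the eigenvalues of $\cU(G\oplus1)$. For $M=1$ and general $\beta$, use instead the inverse zeros of $A-GB$. In the first case $\det(1-z\,\cU(G\oplus1))=\det(1-z\,\cU_{22})\det(1-GS)$, and in the second $A-GB=A(1-GS)$. In both cases Eq.~(\ref{jack}) gives, for $|z|<1$,
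$$
\Tr\log(1-GS(z))=-\sum_\lambda c_\lambda z^{|\lambda|}\big(P_\lambda^G-P_\lambda^0\big).
$$
Grouped by $|\lambda|$, the series converges uniformly. It suffices to show that $P_\lambda^G$ is an eigenfunction of energy $\epsilon_\lambda$ and that
\begin{equation}
\big\langle P_\lambda^G\,\overline{P_\nu^{G'}}\big\rangle=\delta_{\lambda\nu}\|P_\lambda\|^2\,\omega_\lambda(GG'^\dagger).
\label{conv}
\end{equation}

For $M=1$, Eq.~(\ref{explicit}) shows that $P_{\lambda\mu}$ is homogeneous of degree $|\lambda|-|\mu|$ in $B$. Hence $P_\lambda^G=\sum_\mu G^{|\lambda|-|\mu|}P_{\lambda\mu}$, and both claims follow from Eqs.~(\ref{main}) and (\ref{branch}). The same function $\omega_\lambda$ is the eigenvalue of the $Q$-operator of Ref.~\cite{kms}.

For $\beta=1,2$, let $X$ and $X'$ be unitary, and symmetric if $\beta=1$. Then $P_\lambda(\cU X)$ is a multiple of a translated spherical function, so it is an eigenfunction. Schur orthogonality \cite{helg} gives
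$$
\langle P_\lambda(\cU X)\overline{P_\nu(\cU X')}\rangle=\delta_{\lambda\nu}\|P_\lambda\|^2P_\lambda(XX'^\dagger)/P_\lambda(1^N).
$$
Both statements are polynomial in $X$ and $\bar X'$, so they extend to $X=G\oplus1$ and $X'=G'\oplus1$. This proves Eq.~(\ref{finite}) inside the disc.

As a function of $M$ eigenvalues, $\omega_\lambda$ is a polynomial with nonnegative coefficients that sum to one. By symmetry and homogeneity of $P_\lambda$, each first derivative at $1^M$ equals $|\lambda|/N$. Therefore
\begin{equation}
|\omega_\lambda(GG'^\dagger)-\omega_\lambda(0)|\le\min(1,M|\lambda|/N).
\label{bound}
\end{equation}
Since $\sum_{|\lambda|=n}m_\lambda\le N^2/n^2$, Eq.~(\ref{finite}) extends to the closed disc by dominated convergence.

For the limit we follow the calculation of Ref.~\cite{ha} and add the bounds that justify it. The cell $(q+1,p+1)$ has content zero, so $m_\lambda=0$ unless $\lambda_{q+1}\le p$. Let $\lambda'_j$ be the column lengths, and scale $\lambda_i=\kappa N\xi_i$ for $i\le q$ and $\lambda_j'=Ny_j$ for $j\le p$. When $(\xi,y)$ converges, $|\lambda|/N\to g$. From $\epsilon_\lambda=\sum\lambda_i^2+\kappa N|\lambda|-\kappa\sum\lambda_j'^2$ we get $\epsilon_\lambda/N^2\to\kappa f$. For such sequences the theorem of Okounkov and Olshanski \cite{oo} states that $\omega_\lambda(v_1,\dots,v_M)\to\prod_c\omega(v_c)$ uniformly on the torus. By the maximum principle the same holds on the closed polydisc.

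It remains to control
$$
m_\lambda=\frac{\prod'c^2}{\prod(a+\kappa l+1)(a+\kappa l+\kappa)}\;\prod\frac{\kappa N+c}{\kappa N+c+1-\kappa}.
$$
Split the diagram into its part inside the $q\times p$ rectangle, the part to the right of it, and the part below it. Put $\ell_i=1+(\lambda_i-p)_+$ and $k_j=1+(\lambda'_j-q)_+$. The right part contributes to the first fraction exactly
$$
\prod_{i=1}^q\frac{\Gamma(\kappa)\Gamma(L_i+\kappa)}{\Gamma(\kappa i)^2\Gamma(L_i+1)}
\prod_{i<i'}\frac{(L_i-L_{i'})\Gamma(L_i-L_{i'}+\kappa)}{\Gamma(L_i-L_{i'}+1-\kappa)},
\qquad L_i=\ell_i-1+\kappa(q-i).
$$
This follows by multiplying along each row, grouping cells of equal leg, and using $p=\kappa q$. The lower part gives the same expression with $(\kappa,q,\ell)$ replaced by $(1/\kappa,p,k)$. A cell $(i,j)$ of the rectangle contributes a factor comparable to $(\ell_i+k_j)^{-2}$. This remains true if the cell is absent, because then $\ell_i=k_j=1$. For large $\lambda_i$ and $\lambda'_j$, its denominator is asymptotic to $(\lambda_i+\kappa\lambda'_j)^2$. Finally, take the last product in $m_\lambda$ along the first $q$ rows, and along the columns below them. It is comparable to
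$$
\prod_i(1+\lambda_i/\kappa N)^{\kappa-1}\prod_j\big((N-\lambda_j'+1)/N\big)^{1/\kappa-1},
$$
and asymptotic to this expression away from $y_j=1$. All comparisons are uniform in $\lambda$ and in large $N$, by Stirling's formula.

On compact subsets of the open domain, $\kappa^qN^{p+q}m_\lambda$ therefore converges uniformly to the density of $dm$. To treat the rest, let $\bar m$ be this density with each difference $\xi_i-\xi_{i'}$ or $y_j-y_{j'}$ replaced by the corresponding sum. The comparisons show that $m_\lambda$ is at most a constant times the integral of $\bar m$ over the box
$$
\ell_i-\tfrac34<\kappa N\xi_i<\ell_i-\tfrac14,\qquad k_j-\tfrac34<Ny_j<k_j-\tfrac14 .
$$
Each box arises from a bounded number of partitions. By Eq.~(\ref{bound}), $\epsilon_\lambda\ge\lambda_1^2$ and the assumption on $E,E',\hat U$, the other factors in Eq.~(\ref{finite}) are $O(ge^{-\delta g})$ on the box, for some $\delta>0$.

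We claim that $ge^{-\delta g}\bar m$ is integrable. The singularities at $y_j=1$ are integrable, and the growth at infinity is polynomial. To examine small values, order all $p+q$ variables by size, so that each sum in $\bar m$ is comparable to its larger term. Suppose that the smallest few variables comprise $r$ of the $\xi$'s and $s$ of the $y$'s. Scaling these together changes $\bar m\,d\xi\,dy$ with the exponent
$$
\kappa r(r-1)+s(s-1)/\kappa-2rs+\kappa r+s/\kappa=(\kappa r-s)^2/\kappa .
$$
Since $p$ and $q$ are coprime, this is positive unless $(r,s)=(q,p)$. In that case the factor $g$ supplies the exponent one. Successive integration, starting with the smallest variable, proves the claim. The terms outside a large compact set are thus uniformly small, and the Riemann sums converge to Eq.~(\ref{limit}). \eop

We now compare Eq.~(\ref{limit}) with supersymmetry. Let $\beta=1,2$ and $a\ne b$, and put $G=\rho+\varepsilon X$ and $G'=\rho+\varepsilon'X$. Here $X$ is the matrix unit $e_{ba}$ for $\beta=2$, and $(e_{ab}+e_{ba})/2$ for $\beta=1$. In $\Tr\log\omega(GG'^\dagger)$ the linear terms vanish. The coefficient of $\varepsilon\bar\varepsilon'$ is $\kappa$ times the divided difference of $v\omega'(v)/\omega(v)$ at $1-T_a$ and $1-T_b$. Since $\mathcal C$ is holomorphic in $(G,\bar G')$ and locally bounded uniformly in $N$, we may differentiate the limit. This gives
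\begin{align*}
\big\langle S^{(T)}_{ab}(z;0)\overline{S^{(T)}_{ab}(z';t)}\big\rangle\to\;&\kappa T_aT_b\int dm\;e^{2\pi i(E-\bar E')g-\pi^2\beta\hat U^2f}\prod_c\omega(1-T_c)\\
&\times\Big[\kappa\sum_i\frac{\xi_i(1+\xi_i)}{(1+T_a\xi_i)(1+T_b\xi_i)}+\sum_j\frac{y_j(1-y_j)}{(1-T_ay_j)(1-T_by_j)}\Big].
\end{align*}
For $\beta=1$ and $\hat U=0$ the right side is the triple integral of Ref.~\cite{vwz}.

Next take $E=E'$ real and $\hat U\ne0$, and let all $T_c\to0$ with $\sum_cT_c=2\pi\Gamma$ fixed. Then $\prod_c\omega(1-T_c)\to e^{-2\pi\Gamma g}$. The correlator divided by $T_aT_b$ tends to $\frac14I_\beta(\pi\Gamma,\frac\pi2\beta^{1/2}\hat U)$, where
\begin{equation}
I_\beta(\gamma,u)=4\kappa\int dm\;f\,e^{-2\gamma g-4u^2f}.
\label{I}
\end{equation}
To pass to the integration variables of Ref.~\cite{macedo}, set $1+2\xi=\lambda_1$ and $1-2y=\lambda_2$ for $\beta=2$. For $\beta=1$ set $1+2\xi_{1,2}=\lambda_1\lambda_2\pm[(\lambda_1^2-1)(\lambda_2^2-1)]^{1/2}$ and $1-2y=\lambda_3$. Then $2g$, $4f$ and $\kappa\,dm$ become the functions $g_\beta$, $f_\beta$ and the measure $\mu_\beta$ of that paper. Summing over pairs of channels in opposite leads gives its main formula, including the prefactor.

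Equation (\ref{I}) extends Mac\^edo's function to every rational $\beta$. It is the propagator of $q$ particles and $p$ holes with total momentum $g$ and energy $\kappa f$. Two limits follow from a sum rule. Applying $\cQ$ to $\sum_jx_j^n$ and its conjugate gives $\sum_{|\lambda|=n}m_\lambda\epsilon_\lambda=N$. By the convergence just proved, the image of $\kappa f\,dm$ under $g$ is therefore Lebesgue measure on $(0,\infty)$.

(I) - For $u\to\infty$ at fixed $\gamma>0$, the region $g>\delta$ contributes $o(u^{-2})$ for each $\delta>0$, by dominated convergence. As $g\to0$ we have $f/g\to1$ uniformly. Hence $I_\beta\sim1/u^2$ for every rational $\beta$. The Lorentzian tail comes from the gapless excitations of small momentum.

(II) - For $u=0$ the sum rule gives $I_\beta(\gamma,0)=2/\gamma$. For $\beta=1,2$ this is the series addition of the two contact conductances noted in Ref.~\cite{macedo}.

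For one channel and real energies, Theorem 3 contains more than a correlator. There $|S|=1$, and for $n,n'\ge1$ the coefficient of $G^n\bar G'^{n'}$ in $\mathcal C$ is $\langle S(z;0)^n\overline{S(z';t)}{}^{n'}\rangle/nn'$. The remaining Fourier coefficients are complex conjugates of these, or are fixed by invariance under $B\to\zeta B$. Equation (\ref{finite}) thus determines the joint law of the two phase shifts. Through Eq.~(\ref{ST}) it also determines the joint law of the two elastic cross sections $|1-S^{(T)}|^2$ at any coupling. For rational $\beta$ and $\hat U\neq0$, Eq.~(\ref{limit}) does the same in the limit $N\to\infty$, on the scale of the Heisenberg time.

In conclusion, the S-matrix of a circular-ensemble cavity performs a Brownian motion once it is regarded as a function of energy. For one channel and every $\beta>0$ we have found all eigenfunctions of its generator, with their energies and norms, through a duality with the spin-$\frac12$ Sutherland model. For $\beta=1,2$ the spectrum is that of the closed system for any number of channels, and the supersymmetric correlators follow from its particle-hole states. A model with several channels at general $\beta$ remains to be found.

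\end{document}
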